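# A short proof of the error bounds for regularization algorithms in learning theory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Bauer, Pereverzev and Rosasco [J. Complexity 23 (2007) 52–72] on the error of linear regularization schemes in reproducing kernel Hilbert spaces. It rests on one elementary fact: if $|p(s)q(t)|\le a+b|s-t|$ for numbers $s,t$, then $\|p(U)q(V)\|\le a+b\|U-V\|_{\rm HS}$ for self-adjoint Hilbert–Schmidt operators $U,V$. No regularity of $p$ or $q$ is needed, so we can take them to be the residual of the scheme and the index function of the prior. Operator monotonicity, operator Lipschitz estimates and inequalities for fractional powers are not used. The same computation gives the bounds in both norms, with the original range of parameters and, up to one necessary correction, the original constants.

*Keywords:* Learning theory; Regularization theory; General source condition; Operator inequalities

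## 1. Introduction

This paper concerns the estimation of a regression function from an i.i.d. sample $\mathbf z=(\mathbf x,\mathbf y)$ of size $n$ by the algorithms
$$f_{\mathbf z}^\lambda=g_\lambda(T_{\mathbf x})S_{\mathbf x}^*\mathbf y .$$
Here $S_{\mathbf x}$ is the sampling operator on a reproducing kernel Hilbert space (RKHS) $\mathcal H$, $T_{\mathbf x}$ is the empirical version of the covariance operator $T$, and $g_\lambda$ is a regularization in the sense of ill-posed problems. The main result of Bauer et al. [1, Theorem 10] treats targets of the form $\phi(T)v$. It states that, with high probability, the error is at most of order $\phi(\lambda)+1/(\lambda\sqrt n)$ in $\mathcal H$, and $\sqrt\lambda$ times this quantity in $L^2$.

The difficult term is $r_\lambda(T_{\mathbf x})\phi(T)$, where $r_\lambda(s)=1-sg_\lambda(s)$, because its factors are functions of two non-commuting operators. In [1] the function $\phi$ is a product of a Lipschitz function and an operator monotone one. The term is split into three pieces, and a different perturbation theorem is invoked for each factor. The $L^2$ bound takes further decompositions and the operator monotonicity of the square root. The same class of priors appears in Rastogi and Sampath [12] and Lin et al. [6].

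Two later works are closest to ours. Blanchard et al. [3] keep the product structure but replace operator monotonicity by sublinearity. Gupta and Sivananthan [4], whose argument is the simplest we know, allow any index function covered by the qualification $\nu$. They insert $(T_{\mathbf x}+\lambda)^{-\nu}$ and split the exponent into its integer and fractional parts. The first part is treated by a telescoping identity for powers of resolvents, and the second by a Neumann series and the Cordes inequality. These steps are then repeated for the other norm. The papers [3,4,6,12] also give bounds in terms of the effective dimension, which are not our subject.

We show that the term need not be split at all. Theorem 1 below bounds it as soon as we can bound the *number* $r_\lambda(s)\phi(t)$, and this takes a few lines. The proof of Theorem 1 uses only eigenvector expansions and Parseval's identity. The one non-elementary result that we quote is Bernstein's inequality in Hilbert space, on which the earlier proofs also rely. We obtain the whole of [1, Theorem 10], including its explicit constants, one of which has to be corrected (Remark 6).

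The paper is organized as follows. Section 2 fixes the setting and the prior, and proves the operator inequality. Section 3 recalls the algorithms and proves the error bounds.

## 2. Learning in RKHS

We first recall the setting of [1] and the operators involved. Then we discuss the prior and the tool with which we handle it.

### 2.1. Notation and assumptions

Let $X\subset\mathbb R^d$ be closed and $Y\subset\mathbb R$. Let $\rho$ be a probability measure on $X\times Y$ with marginal $\rho_X$ and $\int y^2\,d\rho<\infty$. The regression function is $f_\rho(x)=\int_Yy\,d\rho(y|x)$, and $\|\cdot\|_\rho$ is the norm of $L^2(X,\rho_X)$. The pairs $(x_i,y_i)$, $i=1,\dots,n$, are drawn independently from $\rho$.

The hypothesis space $\mathcal H$ is a separable RKHS on $X$ whose kernel $K$ is measurable and satisfies $K(x,x)\le\kappa^2$. We write $K_x=K(x,\cdot)$ and $J=[0,\kappa^2]$. We assume that the projection of $f_\rho$ onto the closure of $\mathcal H$ in $L^2(X,\rho_X)$ has a representative in $\mathcal H$, and we denote by $f_{\mathcal H}^\dagger$ the one of minimal norm. Thus $f_\rho-f_{\mathcal H}^\dagger$ is orthogonal to $\mathcal H$ in $L^2(X,\rho_X)$. The assumption on the noise is that, for some $\Sigma,M>0$ and almost all $x$,
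$$\int_Y\left(e^{|y-f_{\mathcal H}^\dagger(x)|/M}-\frac{|y-f_{\mathcal H}^\dagger(x)|}{M}-1\right)d\rho(y|x)\le\frac{\Sigma^2}{2M^2}.\tag{1}$$

### 2.2. Covariance and sampling operators

With $K_x\otimes K_x=\langle\cdot,K_x\rangle_{\mathcal H}K_x$, we set
$$T=\int_XK_x\otimes K_x\,d\rho_X(x),\qquad T_{\mathbf x}=\frac1n\sum_{i=1}^nK_{x_i}\otimes K_{x_i},\qquad S_{\mathbf x}^*\mathbf y=\frac1n\sum_{i=1}^ny_iK_{x_i}.$$
The operators $T$ and $T_{\mathbf x}$ are non-negative with trace at most $\kappa^2$. Hence they are Hilbert–Schmidt and their spectra lie in $J$. The reproducing property gives
$$\|h\|_\rho^2=\langle Th,h\rangle_{\mathcal H},\qquad h\in\mathcal H.\tag{2}$$
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. Recall that $\|W\|^2\le\|W\|_{\rm HS}^2=\sum_{i,j}\langle We_j,u_i\rangle_{\mathcal H}^2$ for any two orthonormal bases $(u_i)$ and $(e_j)$.

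### 2.3. The prior: source conditions and an operator inequality

An *index function* is a non-decreasing function $\phi:J\to[0,\infty)$ that vanishes exactly at $0$. The prior is the source condition
$$f_{\mathcal H}^\dagger=\phi(T)v,\qquad\|v\|_{\mathcal H}\le R.\tag{3}$$
We say that $\phi$ is *of product type* if $\phi=\vartheta\psi$, where both factors are non-negative and non-decreasing, $\vartheta$ has Lipschitz constant at most $1$, and
$$\psi(t)\le C,\qquad|\psi(s)-\psi(t)|\le c_\psi\,\psi(|s-t|),\qquad s,t\in J.\tag{4}$$
All index functions admitted in [1] are of product type, with the same $C$ and $c_\psi$. Indeed, $c_\psi$ denotes there a constant for which the second inequality holds even with operators in place of $s$ and $t$. We need (4) only because the constants of [1] are expressed through $C$ and $c_\psi$.

The following result contains all the perturbation theory that we use.

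**Theorem 1.** *Let $U,V$ be self-adjoint Hilbert–Schmidt operators on $\mathcal H$ with spectra in $J$. Let $p,q:J\to\mathbb R$ be bounded, and suppose that for some $a>0$ and $b\ge0$*
$$|p(s)q(t)|\le a+b|s-t|,\qquad s,t\in J.\tag{5}$$
*Then*
$$\|p(U)q(V)\|\le a+b\|U-V\|_{\rm HS}.$$

**Proof.** Dividing $p$ and $b$ by $a$, we may assume $a=1$. We may also assume $q\not\equiv0$. The function
$$F(s)=\sup_{\tau\in J}\frac{|q(\tau)|}{1+b|s-\tau|}$$
is bounded and bounded away from $0$ on $J$. We have $|q|\le F$ by taking $\tau=s$, and $|p|\le1/F$ by (5). Therefore
$$\|p(U)q(V)\|\le\|F(U)^{-1}F(V)\|\le1+\|F(U)^{-1}F(V)-I\|_{\rm HS}.\tag{6}$$
Since $1+b|s-\tau|\le(1+b|s-t|)(1+b|t-\tau|)$, we have $F(t)/F(s)\le1+b|s-t|$. Exchanging $s$ and $t$ gives $F(t)/F(s)\ge(1+b|s-t|)^{-1}\ge1-b|s-t|$.

Now take orthonormal bases with $Uu_i=s_iu_i$ and $Ve_j=t_je_j$. Then
$$\begin{aligned}\left|\left\langle(F(U)^{-1}F(V)-I)e_j,u_i\right\rangle\right|&=\left|\frac{F(t_j)}{F(s_i)}-1\right||\langle e_j,u_i\rangle|\\&\le b\,|s_i-t_j|\,|\langle e_j,u_i\rangle|=b\,|\langle(U-V)e_j,u_i\rangle|.\end{aligned}$$
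Squaring and summing over $i,j$ shows that the last norm in (6) is at most $b\|U-V\|_{\rm HS}$. □

**Remark 2** (*Origin of the ingredients*). The computation in two eigenbases is the classical way to show that Lipschitz functions act in a Lipschitz manner in the Hilbert–Schmidt norm. For that fact see Birman and Solomyak [2] and Kittaneh [5], and for its use in learning see Lo Gerfo et al. [7]. The idea of avoiding operator monotonicity by estimating a quotient such as $F(U)^{-1}F(V)-I$ in this norm is due, for sublinear $F$, to Blanchard et al. [3]. Our $F$ is a multiplicative version of the envelope of McShane [9], and has the form of the maximal function of Peetre [10]. It takes the place of the function $(s+\lambda)^\nu$ in [4]. We have not found Theorem 1 itself in the literature.

## 3. Error bounds for regularization

In this section we describe the algorithms, then state and prove the main result. The probabilistic estimates are given last.

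### 3.1. Regularization schemes

**Definition 1** (*Regularization*). A family $g_\lambda:J\to\mathbb R$, $0<\lambda\le\kappa^2$, with residual $r_\lambda(s)=1-sg_\lambda(s)$, is a regularization with qualification $\nu>0$ if there are constants $D,B,\gamma,\gamma_\nu$ such that, for all $s,\lambda\in(0,\kappa^2]$,
$$|sg_\lambda(s)|\le D,\qquad|g_\lambda(s)|\le\frac B\lambda,\qquad|r_\lambda(s)|\le\gamma,\qquad|r_\lambda(s)|\,s^\nu\le\gamma_\nu\lambda^\nu.\tag{7}$$

We do not require $\nu$ to be maximal, so that methods of infinite qualification are included. The estimator is $f_{\mathbf z}^\lambda=g_\lambda(T_{\mathbf x})S_{\mathbf x}^*\mathbf y$. It does not depend on $g_\lambda(0)$, since $S_{\mathbf x}^*\mathbf y$ is orthogonal to $\ker T_{\mathbf x}$, and we set $g_\lambda(0)=0$. Letting $s\to0$ in (7) shows that $\gamma\ge1$, so (7) also holds at $s=0$.

The next notion comes from Mathé and Pereverzev [8]. It is [1, Definition 2], written out for the function $\phi(s)\sqrt s$.

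**Definition 2.** The qualification $\nu$ covers $\phi(s)\sqrt s$ if there is $c>0$ such that
$$\phi(t)\sqrt t\le c^{-1}(t/s)^\nu\,\phi(s)\sqrt s,\qquad0<s\le t\le\kappa^2.\tag{8}$$

Necessarily $c\le1$. We put
$$c_g=\max\{\gamma,\gamma_\nu/c\},\qquad s_\lambda=\max\{s,\lambda\}.$$

We need one scalar estimate on the growth of $\phi$. Either of its two cases is enough for the priors of [1]. The first yields the constants given there, and the second needs no factorization of $\phi$.

**Proposition 3.** *Let $0<\lambda\le\min\{1,\kappa^2\}$, $s,t\in J$ and $w=|s-t|/\lambda$. Then*
$$\phi(t)\le A(1+w)\,\phi(s_\lambda)+Cw\tag{9}$$
*in each of the following cases:*

(i) *$\phi$ is of product type, $A=1+c_\psi$, and $C$ is as in* (4);

(ii) *$\phi$ is any index function satisfying* (8), *$A=2^\nu/c$, and $C=\phi(\kappa^2)$.*

**Proof.** (i) We can go from $s$ to $t$ in at most $1+w$ steps of length at most $\lambda$. So (4) gives $\psi(t)\le\psi(s)+(1+w)c_\psi\psi(\lambda)\le A(1+w)\psi(s_\lambda)$. Also $\vartheta(t)\le\vartheta(s_\lambda)+w$, because $\lambda\le1$. Hence $\phi(t)\le\vartheta(s_\lambda)\psi(t)+Cw$, and (9) follows.

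(ii) If $t\le2s_\lambda$, then $\phi(t)\le A\phi(s_\lambda)$ by monotonicity and (8). Otherwise $w>1$, and $\phi(t)\le Cw$. □

### 3.2. Main result

For $0<\eta<1$ we write
$$L=\log\frac4\eta,\qquad\lambda_0=\frac{2\sqrt2\,\kappa^2L}{\sqrt n},\qquad N=\kappa\Sigma+\frac{M}{\sqrt2\,\kappa},\qquad\zeta=S_{\mathbf x}^*\mathbf y-T_{\mathbf x}f_{\mathcal H}^\dagger.$$
Randomness enters only through the following lemma, which is proved in Section 3.3.

**Lemma 4.** *Assume* (1) *and $\lambda_0\le\min\{1,\kappa^2\}$. With probability at least $1-\eta$,*
$$\|\zeta\|_{\mathcal H}\le\frac{NL}{\sqrt n}\qquad\text{and}\qquad\|T-T_{\mathbf x}\|_{\rm HS}\le\frac38\lambda_0.\tag{10}$$

**Theorem 5.** *In the setting of Section 2.1, assume* (1) *and* (3). *Let $g_\lambda$ be a regularization whose qualification covers $\phi(s)\sqrt s$, and let $A,C$ be as in either case of Proposition 3. Let $0<\eta<1$. With probability at least $1-\eta$, for all $\lambda$ such that*
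$$\frac{2\sqrt2\,\kappa^2}{\sqrt n}\log\frac4\eta\le\lambda\le\min\{1,\kappa^2\},\tag{11}$$
*we have*
$$\|f_{\mathbf z}^\lambda-f_{\mathcal H}^\dagger\|_\rho\le\left(C_1\phi(\lambda)\sqrt\lambda+\frac{C_2}{\sqrt{\lambda n}}\right)\log\frac4\eta,\tag{12}$$
$$\|f_{\mathbf z}^\lambda-f_{\mathcal H}^\dagger\|_{\mathcal H}\le\left(C_3\phi(\lambda)+\frac{C_4}{\lambda\sqrt n}\right)\log\frac4\eta,\tag{13}$$
*where*
$$\begin{aligned}C_1&=2Ac_gR,&\qquad C_2&=2\sqrt2\,\kappa^2(\gamma+c_g)CR+(B+\sqrt{DB})N,\\C_3&=Ac_gR,&C_4&=2\sqrt2\,\kappa^2\gamma CR+BN.\end{aligned}$$

**Proof.** We may assume that the range (11) is not empty. Fix a sample satisfying (10) and a value $\lambda$ in this range. The error is
$$h=f_{\mathbf z}^\lambda-f_{\mathcal H}^\dagger=g_\lambda(T_{\mathbf x})\zeta-r_\lambda(T_{\mathbf x})\phi(T)v.\tag{14}$$
We estimate $E_\theta=\|(T_{\mathbf x}/\lambda)^\theta h\|_{\mathcal H}$ for $\theta=0$ and $\theta=\frac12$ together; note that $E_0=\|h\|_{\mathcal H}$.

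For the first term of (14), the first two conditions in (7) give
$$(s/\lambda)^\theta|g_\lambda(s)|\le B_\theta/\lambda,\qquad\text{where }B_0=B,\quad B_{1/2}=\sqrt{DB}.\tag{15}$$

For the second term let $p(s)=(s/\lambda)^\theta r_\lambda(s)$. If $s\le\lambda$, then $|p(s)|\le\gamma$. If $s>\lambda$, then (8) and (7) give $|p(s)|\phi(s)\le c^{-1}(s/\lambda)^\nu|r_\lambda(s)|\phi(\lambda)\le c^{-1}\gamma_\nu\phi(\lambda)$. In both cases
$$|p(s)|\,\phi(s_\lambda)\le c_g\phi(\lambda).$$
In particular $|p|\le c_g$. So $|p|\le m_\theta$, where $m_0=\gamma$ and $m_{1/2}=c_g$. Multiplying (9) by $|p(s)|$, we get
$$|p(s)|\phi(t)\le Ac_g\phi(\lambda)\left(1+\frac{|s-t|}\lambda\right)+m_\theta C\,\frac{|s-t|}\lambda .$$
By Theorem 1 the same bound holds for $\|p(T_{\mathbf x})\phi(T)\|$, with $\|T-T_{\mathbf x}\|_{\rm HS}$ in place of $|s-t|$. By (10) and (11) the bracket is then at most $11/8<\log4<L$. Together with (14), (15) and (10), this yields
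$$E_\theta\le\left(Ac_gR\,\phi(\lambda)+\frac{2\sqrt2\,\kappa^2m_\theta CR+B_\theta N}{\lambda\sqrt n}\right)L.$$
For $\theta=0$ this is (13). Finally, (2) and $\|T-T_{\mathbf x}\|\le\lambda$ give
$$\|h\|_\rho^2\le\langle T_{\mathbf x}h,h\rangle_{\mathcal H}+\lambda\|h\|_{\mathcal H}^2=\lambda\,(E_{1/2}^2+E_0^2).$$
Hence $\|h\|_\rho\le\sqrt\lambda\,(E_0+E_{1/2})$, which gives (12). □

**Remark 6** (*Comparison with the original statement*). In case (i), Theorem 5 contains [1, Theorem 10]. The restriction $\lambda\le\kappa^2$ is part of the definition of $g_\lambda$ there. The expressions for $C_1$, $C_3$ and $C_4$ are the same. In $C_2$ we have $\gamma+c_g$, which is at most the factor $(1+c_g)\gamma$ of [1] because $\gamma\ge1$.

The constant $c_g$ is printed in [1] as $\gamma_\nu/c$. This equals ours whenever $\gamma\le\gamma_\nu$, which holds for the constants given there for Tikhonov regularization, Landweber iteration and spectral cut-off. In general the printed value is too small, as the following example shows.

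Let $X$ be one point, $K=\varepsilon<1$ and $\kappa=1$, so that $T=T_{\mathbf x}=\varepsilon$. Take noiseless data, $\phi(s)=s\sqrt s$ and $\|v\|_{\mathcal H}=R$. Let $g_\lambda(s)=1/s$ for $s>\varepsilon\lambda$ and $g_\lambda(s)=0$ otherwise. We can choose $\nu=2$, $\gamma_\nu=\varepsilon^2$ and $c=c_\psi=1$. For $\lambda=1$ the estimator is zero, so the error in $\mathcal H$ is $\varepsilon^{3/2}R$ for every $n$. With $c_g=\gamma_\nu/c$, the right-hand side of (13) would tend to $2\varepsilon^2RL$ as $n\to\infty$, and this is less than the error for small $\varepsilon$.

**Remark 7** (*General index functions and rates*). Case (ii) shows that the product structure can be dropped. This was first proved in [4], under a different condition on $\lambda$. In either case, if $\lambda_n\phi(\lambda_n)=n^{-1/2}$ and $\lambda_n$ satisfies (11), the two bounds become $(C_1+C_2)\phi(\lambda_n)\sqrt{\lambda_n}\,L$ and $(C_3+C_4)\phi(\lambda_n)L$. These are the rates of [1, Theorem 14].

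### 3.3. Probabilistic estimates

We use Bernstein's inequality in the form due to Pinelis and Sakhanenko [11]; see also Yurinsky [13, Theorem 3.3.4].

**Proposition 8.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. centered random variables in a real separable Hilbert space. Suppose that $\mathbb E\|\xi_1\|^m\le\frac12m!\,\sigma^2H^{m-2}$ for all integers $m\ge2$, where $\sigma,H>0$. Then, for $\varepsilon>0$,*
$$P\left[\Big\|\frac1n\sum_{i=1}^n\xi_i\Big\|>\varepsilon\right]\le2\exp\left(-\frac{n\varepsilon^2}{2(\sigma^2+H\varepsilon)}\right).$$

For $\varepsilon=\sigma\sqrt{2L/n}+2HL/n$ the right-hand side is at most $2e^{-L}=\eta/2$. Up to numerical factors, Lemma 4 is a direct application of this bound. We treat small $L$ separately only to reach the numerical constants stated in [1].

**Proof of Lemma 4.** The vector $\zeta$ is the sample mean of $\xi=(y-f_{\mathcal H}^\dagger(x))K_x$. This variable is centered, since $\mathbb E\langle\xi,f\rangle_{\mathcal H}=\langle f_\rho-f_{\mathcal H}^\dagger,f\rangle_\rho=0$ for all $f\in\mathcal H$. Expanding the exponential in (1) shows that it satisfies the moment condition with $\sigma=\kappa\Sigma$ and $H=\kappa M$.

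The operator $T_{\mathbf x}-T$ is the sample mean of the centered variable $\xi'=K_x\otimes K_x-T$. We have $\mathbb E\|\xi'\|_{\rm HS}^2\le\kappa^4$, and
$$\|\xi'\|_{\rm HS}^2=K(x,x)^2-2\langle TK_x,K_x\rangle_{\mathcal H}+\|T\|_{\rm HS}^2\le2\kappa^4.$$
Since $m!/2\ge3^{m-2}$, the moment condition holds with $\sigma=\kappa^2$ and $H=\kappa^2/2$.

Suppose $L\ge5/2$. Then $\sqrt{2L}\le0.9L$, and the assumption on $\lambda_0$ gives $\sqrt n\ge2\sqrt2\,\kappa^2$ and $\sqrt n\ge7$. By Proposition 8, with probability at least $1-\eta$,
$$\|\zeta\|_{\mathcal H}\le\left(\kappa\Sigma+\frac{2\kappa M}{\sqrt n}\right)\frac L{\sqrt n}\le\frac{NL}{\sqrt n},\qquad\|T-T_{\mathbf x}\|_{\rm HS}\le\left(0.9+\frac17\right)\frac{\kappa^2L}{\sqrt n}\le\frac38\lambda_0.$$

Suppose $\log4<L<5/2$. By Chebyshev's inequality, (10) fails with probability at most $L^{-2}+\frac89L^{-2}<1.9L^{-2}$. This is less than $\eta=4e^{-L}$, because the log-concave function $4L^2e^{-L}$ exceeds $1.9$ at both ends of the interval. □
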